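# Exact limits of early stopping strategies for choosing $k$ in $k$-NN regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averyanov and Celisse choose $k$ in $k$-NN regression by decreasing it from $n$ until the training error falls below an estimate of the noise level. We determine how close this minimum discrepancy principle, and any other rule that stops along the same path, can come to the risk $\rho$ of the best $k$. The design is arbitrary and the regression function is bounded. On the real line, up to a remainder that vanishes with $n$, the discrepancy principle guarantees a risk of order $\rho^{1/2}$. The best $k$-dependent threshold guarantees $\rho^{(\sqrt5-1)/2}$, and the best stopping rule guarantees $\rho^{1/\sqrt2}$. All three exponents are exact and are attained without tuning parameters. In dimension two or more, no stopping rule guarantees a risk that tends to zero with $\rho$. We also show that the oracle-type inequality stated by Averyanov and Celisse fails on the line, and we recover it in expectation by a small change of the threshold.

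## 1 Introduction

The number of neighbors in $k$-NN regression is usually selected by minimizing an estimate of the risk over all candidates. Such procedures are asymptotically as good as the best candidate under weak conditions (Li, 1987; Arlot and Bach, 2009; Azadkia, 2019). Early stopping aims at a similar guarantee with less work. The estimators are computed in order of increasing complexity, and the current one is returned once a criterion is met.

Averyanov and Celisse (2020) brought this idea to $k$-NN regression through the minimum discrepancy principle (MDP). Their main theorem assumes only that the regression function is bounded. It compares the selected estimator with the one at which the squared bias first reaches the variance. They observe that the smallest risk would be a better benchmark, and that the $k$-NN bias need not be monotone in $k$. They also ask whether early stopping can work when the risk curve descends twice.

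**Contribution.** We find the exact cost of this lack of monotonicity. For arbitrary designs on the line, the best power of the oracle risk that can be guaranteed is $1/2$ for the MDP, $(\sqrt5-1)/2\approx0.618$ for discrepancy rules with arbitrary thresholds, and $1/\sqrt2\approx0.707$ for general stopping rules. In the plane there is no guarantee at all. The lower bounds hold even if the rule knows the design and the noise level.

We also give a counterexample to Theorem 1 of Averyanov and Celisse (2020). In it, their bound is $O(\sqrt{\log n/n})$, while the loss of the MDP is at least of order $n^{-1/4}$ with probability $0.49$. Their rate for a fixed Lipschitz class is not contradicted.

**Outline of the paper.** Section 2 sets up the model. Section 3 discusses earlier work and defines the rules. Section 4 states the results, Section 5 compares them with what exhaustive selection achieves, and Section 6 concludes. Complete proofs are in the supplementary material.

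## 2 Statistical model, main assumption, and notation

We observe
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $n\ge2$, the design points $x_i\in\mathbb R^d$ are fixed and distinct, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. In vector form, $Y=F^*+\varepsilon$.

**Assumption 1 (Boundedness).** $|f^*|\le\mathcal M$.

**Notation.** We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, and identify a function with its values on the design. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $a_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\sigma$, $\mathcal M$ and $d$.

## 3 $k$-NN estimator and early stopping rules

### 3.1 $k$-NN regression estimator

Each $x_i$ ranks the design points by distance, itself first. Ties are resolved in any fixed way, and the designs in our lower bounds have none. Let $\mathcal N_k(i)$ contain the first $k$ indices, and put $(A_k)_{ij}=k^{-1}\mathbb I\{j\in\mathcal N_k(i)\}$. The estimator is $f^k=A_kY$. Its loss and its empirical risk are
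$$\mathcal L(k)=\|f^k-f^*\|_n^2,\qquad R_k=\|Y-f^k\|_n^2.$$
With $B^2(k)=\|(I_n-A_k)F^*\|_n^2$ and $V(k)=\sigma^2/k$,
$$\mathrm{MSE}(k):=\mathbb E\mathcal L(k)=B^2(k)+V(k),\qquad \mathbb ER_k=\sigma^2+B^2(k)-V(k).$$
The *oracle risk* is $\rho=\min_k\mathrm{MSE}(k)$. It lies in $[\sigma^2/n,\sigma^2]$.

### 3.2 Related work

**Exhaustive selection.** For any design in fixed dimension, leave-one-out cross-validation comes within $O(\sqrt{\log n/n})$ of the best leave-one-out risk (Azadkia, 2019). A non-monotone bias does it no harm.

**Limits of early stopping.** The closest lower bounds are those of Blanchard, Hoffmann and Reiß (2018a) for truncated SVD, and we borrow their two-point argument for stopping times. In their setting, as for other spectral filters (Blanchard, Hoffmann and Reiß, 2018b; Celisse and Wahl, 2021), the bias is monotone. The risk at the bias-variance crossing is then at most twice the oracle risk. What limits residual-based rules there is the fluctuation of the residuals, of order $n^{-1/2}$ in our normalization. Stankewitz (2019) studies how far smoothing the residuals helps, and Hucker and Reiß (2024) and Jahn, Pillaud-Vivien and Schertzer (2026) treat other iterations. Our obstruction is of another kind: it persists when $n\to\infty$ with $\rho$ fixed.

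**Non-monotone risk curves.** Heckel and Yilmaz (2020) explain double descent along gradient descent by superposed bias-variance trade-offs. Curth (2024) discusses the non-monotone bias of $k$-NN under random design. We know of no earlier determination of the best guarantee available to stopping rules for $k$-NN.

### 3.3 Bias-variance trade-off and three classes of rules

The trade-off index and the MDP of Averyanov and Celisse (2020) are
$$k^*=\min\{k:B^2(k)\ge V(k)+2B^2(2)\},\qquad k^\tau=\max\{k:R_k\le2R_2\},$$
with $k^*=n$ if the first set is empty. Here $2R_2$ estimates $\sigma^2$, with bias $2B^2(2)$. Their Theorem 1 asserts, in particular, that under Assumption 1
$$\mathcal L(k^\tau)\le8V(k^*)+4B^2(2)+C\sqrt{\log n/n}\tag{1}$$
with probability $1-O(1/n)$.

A **threshold rule** has the form
$$k^\psi=\max\{k:R_k\le2R_2(1+\psi(k))\},$$
with $k^\psi=1$ if the set is empty. The real function $\psi$ is deterministic and may depend on $n$, the design, $\sigma$ and $\mathcal M$. We call $k$ *accepted* if it satisfies the inequality, and *rejected* otherwise. The MDP is the case $\psi=0$.

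A **stopping rule** is a possibly randomized index $\widehat k$ such that the event $\{\widehat k=k\}$ depends on $Y$ only through
$$\langle f^i,f^j\rangle_n,\qquad i,j\in\{1,2\}\cup\{k,\dots,n\}.$$
It may also use the design, $\sigma$ and $\mathcal M$. Since $f^1=Y$, it sees $R_2,R_k,\dots,R_n$ and all distances between the estimators computed so far. Every threshold rule is a stopping rule.

**Definition 1.** A rule, given for every $n$, *has exponent* $\gamma>0$ in dimension $d$ if for all $\sigma,\mathcal M$ there are $C$ and $r_n\to0$ such that
$$\mathbb E\mathcal L(\widehat k)\le C\rho^\gamma+r_n$$
for all $n$, all designs in $\mathbb R^d$ and all $f^*$ satisfying Assumption 1.

Two rules will turn out to be optimal. The first, $k^{\mathrm g}$, is the threshold rule with
$$\psi(k)=k^{-\alpha},\qquad\alpha=(\sqrt5-1)/2.$$
The second uses a proxy for $\mathrm{MSE}(k)/\sigma^2$ and its running minimum:
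$$e_k=\Big(\frac{R_k}{2R_2}-1\Big)_++\frac1k,\qquad\mu_k=\min_{j\ge k}e_j,$$
$$k^{\mathrm r}=\max\big\{k:\ e_k=\mu_k\le k^{-1/\sqrt2}\ \text{ or }\ \mu_k\le k^{-\sqrt2}\big\}.$$
It stops at a sufficiently good record, or at a deadline set by the best record that it has passed. It is well defined because $e_1=1$. Neither rule uses $\sigma$ or $\mathcal M$.

## 4 Theoretical optimality results

We begin with the MDP.

**Theorem 1 (Lower bound for the MDP).** *Let $\sigma=\mathcal M=1$. For all sufficiently large integers $K$ and all $n\ge12K^2$, there are a design in $[0,1]$ and a function $f^*$ satisfying Assumption 1 such that*
$$k^*=K+1,\qquad\mathrm{MSE}(k^*)\le3/K,\qquad2B^2(2)\le K^{-3/2},$$
*and*
$$\mathbb P\Big(\mathcal L(k^\tau)\ge\frac1{20\sqrt K}\Big)\ge0.49.$$

*Sketch of proof.* We construct a squared bias that stays just below $V(k)+2B^2(2)$ on the whole range $10\sqrt K\le k\le K$. A typical downward fluctuation of the threshold then makes the MDP pass over this range. The full proof is in Appendix C. ∎

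Taking $n=12K^2$ contradicts (1). Taking $K$ fixed and large shows that no other leading constant and no other vanishing remainder would make (1) true. The gap in its proof is the deviation inequality for $V(k^\tau)$. That inequality needs $\mathbb ER_k$ to lie below $2\mathbb ER_2$ by a margin, which $V(k)\gg V(k^*)$ does not ensure. A safety margin, as in the classical discrepancy principle (Engl, Hanke and Neubauer, 1996), removes this difficulty.

**Proposition 1 (A corrected threshold).** *In any dimension, the threshold rule with $\psi(k)=1/k$ satisfies*
$$\mathbb E\mathcal L(k^\psi)\le C\big(V(k^*)+B^2(2)+\sigma^2/\sqrt n\big).$$

Comparison with the oracle risk is harder, because $V(k^*)$ may be far larger than $\rho$. The next two theorems settle it on the line.

**Theorem 2 (Upper bounds on the line).** *Let $d=1$. Under Assumption 1, for every design,*
$$\mathbb E\mathcal L(k^\tau)\le C\rho^{1/2},$$
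$$\mathbb E\mathcal L(k^{\mathrm g})\le C(\rho+n^{-1/2})^{(\sqrt5-1)/2},$$
$$\mathbb E\mathcal L(k^{\mathrm r})\le C(\rho+n^{-1/2})^{1/\sqrt2}.$$

*Sketch of proof.* On the line, $B^2(k)\le C(B^2(K)+k/K)$ for all $k$ and $K$. Hence a rule that passes over a good index $K$ has a second chance at much smaller indices. The exponents balance the cost of stopping too soon against the cost of this second chance. See Appendix D. ∎

Since $\rho\le\mathrm{MSE}(k^*)$, Theorems 1 and 2 show that the sharp replacement for (1) on the line is $\mathbb E\mathcal L(k^\tau)\le C\sqrt{\mathrm{MSE}(k^*)}$.

**Theorem 3 (Lower bounds on the line).** *Let $d=1$.*

*(a) No threshold rule has an exponent larger than $(\sqrt5-1)/2$.*

*(b) No stopping rule has an exponent larger than $1/\sqrt2$. More precisely, let $\sigma=\mathcal M=1$, let $m$ be even and sufficiently large, and let $n\ge m^2$ be a multiple of $20m$. There are one design and two regression functions, with oracle risks $\rho_1\le m^{-1}$ and $\rho_2\le m^{-1/\sqrt2}$, such that every stopping rule satisfies*
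$$\mathbb E_1\mathcal L(\widehat k)\ge c\,m^{-1/\sqrt2}\qquad\text{or}\qquad\mathbb E_2\mathcal L(\widehat k)\ge c\,m^{-1/2}.$$

*Sketch of proof.* In (b), both risk curves have a valley near $k=4m$, and only one has a deeper valley at $k=m$. The rule must decide whether to leave the first valley before it can tell the curves apart. In (a), the same examples constrain $\psi$ along a sequence of scales, and the constraints are compatible only if $\gamma(1+\gamma)\le1$. See Appendix E. ∎

In the plane, the second chance disappears.

**Theorem 4 (Lower bound in higher dimension).** *Let $d\ge2$, let $\sigma,\mathcal M,m,n$ be as in Theorem 3(b), and let $m^{-1/2}\le b\le1/4$. There are one design and two regression functions, with $\rho_1\le1/m$ and $\rho_2\le b$, such that every stopping rule satisfies*
$$\mathbb E_1\mathcal L(\widehat k)\ge cb\qquad\text{or}\qquad\mathbb E_2\mathcal L(\widehat k)\ge c.$$
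*Consequently, no stopping rule satisfies a uniform bound $\mathbb E\mathcal L(\widehat k)\le\phi(\rho)+r_n$ with $\phi$ nondecreasing, $\phi(0+)=0$ and $r_n\to0$. On the same design there is a regression function with $\rho\le C/m$ and $\mathbb E\mathcal L(k^\tau)\ge c$.*

With $n=20m^2$, the risk of the MDP stays bounded away from zero although the best $k$ has risk $O(n^{-1/2})$.

## 5 Comparison to other model selection rules

The best exponents are as follows.

| Class of rules | $d=1$ | $d\ge2$ |
|---|---|---|
| MDP | $1/2$ | none |
| Threshold rules | $(\sqrt5-1)/2$ | none |
| Stopping rules | $1/\sqrt2$ | none |
| Rules that may return an earlier estimator | $1$ | $1$ |

The last row is classical, and with known $\sigma$ it follows from (3) below. Mallows' statistic $R_k+2V(k)-\sigma^2$ lies between $\frac34\mathrm{MSE}(k)-\Delta$ and $\frac54\mathrm{MSE}(k)+\Delta$ for all $k$, where $\mathbb E\Delta\le Cn^{-1/2}$. One may therefore end the scan once $V(k)$ exceeds the smallest value of the statistic seen so far, and return the index of that value. The loss in the first three rows is thus the price of returning the estimator at which the scan stops.

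## 6 Conclusion

Without conditions on the design or on smoothness, early stopping cannot match cross-validation for $k$-NN regression. Double descent in $k$ costs an exactly known power of the oracle risk on the line, and it rules out any uniform oracle guarantee in the plane.

Our results concern fixed designs, the empirical norm and scans in decreasing order of $k$. The examples are strongly clustered and depend on $n$. We have not treated random designs, nor determined the best bound for the MDP in terms of $\mathrm{MSE}(k^*)$ when $d\ge2$.

# Supplementary material

Appendix A controls the noise and proves the bias inequality on the line. Appendix B builds the designs. Appendices C–E prove the results of Section 4. By rescaling the responses, we take $\sigma=1$ throughout.

## A Auxiliary lemmas

**Lemma 1 (Stone, 1977).** *We have $\|A_k\|_2^2\le\kappa$, where $\kappa$ depends only on $d$. For $d=1$ one can take $\kappa=2$.*

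*Proof.* Cover $\mathbb R^d\setminus\{x_j\}$ by $\kappa$ cones with apex $x_j$ and angular diameter less than $\pi/3$. In one cone, consider the points that have $x_j$ among their $k$ nearest neighbors. The one farthest from $x_j$ is strictly closer to each of them than to $x_j$, so there are at most $k-1$ of them. Thus the column sums of $A_k$ are at most $\kappa$. Its row sums equal one, and Jensen's inequality gives the claim. ∎

Define
$$Z_k=R_k-\|\varepsilon\|_n^2-B^2(k)+1/k,\qquad Z_k'=\mathcal L(k)-\mathrm{MSE}(k),$$
$$\Delta=\big|\|\varepsilon\|_n^2-1\big|+\max_k\Big(\max(|Z_k|,|Z_k'|)-\tfrac14B^2(k)\Big)_+.$$

**Lemma 2 (Control of the noise).** *With $C$ depending only on $d$,*
$$\mathbb EZ_k^6+\mathbb E(Z_k')^6\le C\big(\mathrm{MSE}(k)/n\big)^3,\qquad\mathbb E\Delta\le Cn^{-1/2}.\tag{2}$$
*Moreover, for all $k$,*
$$|R_k-1-B^2(k)+1/k|\le\tfrac14B^2(k)+\Delta,\qquad|\mathcal L(k)-\mathrm{MSE}(k)|\le\tfrac14B^2(k)+\Delta.\tag{3}$$

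*Proof.* Inequalities (3) follow from the definition of $\Delta$.

Both $nZ_k$ and $nZ_k'$ have the form $\varepsilon^\top Q\varepsilon-\operatorname{tr}Q+w^\top\varepsilon$. For $Z_k$, we have $Q=A_k^\top A_k-A_k-A_k^\top$ and $w=2(I_n-A_k)^\top(I_n-A_k)F^*$. For $Z_k'$, we have $Q=A_k^\top A_k$ and $w=-2A_k^\top(I_n-A_k)F^*$. Since $\|A_k\|_F^2=n/k$, Lemma 1 bounds the variance $2\|Q\|_F^2+\|w\|^2$ by $Cn\,\mathrm{MSE}(k)$. A polynomial $Z$ of degree at most two in Gaussian variables satisfies $\mathbb EZ^6\le5^6(\mathbb EZ^2)^3$ by hypercontractivity (Janson, 1997, Chapter 5). This proves the first bound in (2).

By Markov's inequality, the maximum in $\Delta$ exceeds $t$ with probability at most
$$\sum_{k=1}^n\frac{C(k^{-3}+B^6(k))}{n^3(t+B^2(k)/4)^6}\le\frac C{n^3t^6}+\frac C{n^2t^3}.$$
Integrating over $t\ge n^{-1/2}$ and using $\mathbb E|\|\varepsilon\|_n^2-1|\le\sqrt{2/n}$ gives the second bound. ∎

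In particular, every data-dependent index satisfies
$$\tfrac34\mathbb E\,\mathrm{MSE}(\widehat k)-\mathbb E\Delta\le\mathbb E\mathcal L(\widehat k)\le\tfrac54\mathbb E\,\mathrm{MSE}(\widehat k)+\mathbb E\Delta.\tag{4}$$

**Lemma 3 (The bias on the line).** *If $d=1$, then for all $k,K\in\{1,\dots,n\}$,*
$$B^2(k)\le12B^2(K)+16\mathcal M^2k/K.$$

*Proof.* Let $x_1<\dots<x_n$. Each $\mathcal N_K(i)$ is an interval $\{l_i,\dots,l_i+K-1\}$ containing $i$.

The sequence $l_i$ is nondecreasing. Indeed, suppose that $i<j$ and $l_j<l_i$. Then $p=l_j$ lies in $\mathcal N_K(j)\setminus\mathcal N_K(i)$, and $q=l_i+K-1>p$ lies in $\mathcal N_K(i)\setminus\mathcal N_K(j)$. This forces $x_j\le(x_p+x_q)/2\le x_i$, a contradiction.

Put $G=A_KF^*$. Then $|G_i|\le\mathcal M$ and
$$\sum_i|G_{i+1}-G_i|\le\frac{2\mathcal M}K\sum_i(l_{i+1}-l_i)\le\frac{2\mathcal Mn}K.$$
The absolute value of $((I_n-A_k)G)_i$ is at most $2\mathcal M$. It is also at most the total variation of $G$ on the indices within distance $k-1$ of $i$. Each increment of $G$ occurs in at most $2k$ of these ranges, so $\|(I_n-A_k)G\|_n^2\le8\mathcal M^2k/K$. By Lemma 1,
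$$B(k)\le(1+\sqrt2)\|F^*-G\|_n+\mathcal M\sqrt{8k/K}.$$
Since $\|F^*-G\|_n=B(K)$, squaring gives the claim. ∎

## B Main constructions and notations

### B.1 Blocks

To *place* several finite subsets of $[-2,2]$ means to translate them to distinct centers in $\{\pm10^j:j\ge1\}$. No center is the midpoint of two others, so the distances from one center to the others differ by at least $10$. Each point therefore ranks its own set first. It then ranks the other sets one after another, each from its nearer end, in an order determined by the centers. In particular:

> **(P)** All points of a placed set of size $N$ have the same $k$ nearest neighbors when $k\ge N$.

A final translation and rescaling puts the design in the unit cube without changing any ranking.

A *block* consists of a *core* $L=L_-\cup L_+$, with $L_\pm\subset\pm(0,1/10]$, and two *wings* $H_+\subset[1,1+\eta]$ and $H_-=-H_+$. Here $\eta<1/10$ is smaller than the distance from $L$ to $0$. Within the block:

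- a point of $L_+$ ranks $L$, then $H_+$, then $H_-$;
- a point of $H_+$ ranks $H_+$, then $L_+$, then $L_-$, then $H_-$.

The same holds with signs reversed. We choose the points of the core and of $H_+$ in general position, so that there are no ties. A core is *split* if $L_\pm\subset\pm[1/20,1/10]$. Each point of a split core ranks its own half first.

### B.2 Two regression functions that a stopping rule cannot separate

Let $m$ be even. Consider blocks with $|L_\pm|=m$ and $|H_\pm|=4m$, whose cores consist of $m$ consecutive pairs of mutual nearest neighbors. We use three types of core.

- **Type I** is split.
- **Type II** has points $u_1<\dots<u_{2m}$, with the $p$-th pair within $1/(100m)$ of $(p-(m+1)/2)/(5m)$.
- **Type III** lies in the plane and has points $(\delta^3u_i,\delta^2u_{\varsigma(i)})$. The sign of the first coordinate defines $L_\pm$. The permutation $\varsigma$ moves pairs as units, so that in the order of the second coordinate the signs read $++--++--\cdots$.

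For type III, the wings and centers stay on the first axis. We take $\delta$ small and then $\eta<\delta^3\min_i|u_i|$. Rankings inside such a core are those of the second coordinate. All other rankings are those of the first coordinate. Indeed, seen from outside the core, the squared horizontal distances to two of its points differ by at least a fixed multiple of $\delta^3$, while all squared vertical distances are at most $\delta^4$. Wing points all have the same second coordinate.

Let $n$ be a multiple of $20m$ and put $q=n/(20m)$. Place blocks of type I at $10,\dots,10^q$, and blocks of type II at $-10,\dots,-10^q$, all with the same wings. Call this design $\mathcal D_{\rm II}(m)$. Define $\mathcal D_{\rm III}(m)$ likewise, with type III in place of type II. Number the points by increasing first coordinate and put $\pi(i)=n+1-i$.

For $b\in[0,1/4]$, let $f_{\rm I}$ equal $\pm1$ on $H_\pm$ and $\pm\frac12+\sqrt b$ on $L_\pm$ in each block of type I, and $0$ elsewhere. The function $x_i\mapsto f_{\rm I}(x_{\pi(i)})$ is called $f_{\rm II}$ on the first design and $f_{\rm III}$ on the second. The designs do not depend on $b$.

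**Lemma 4.** *These functions have the following properties.*

1. *For each of them, $B^2(2)=0$, $B^2(4m)=b/40$, and $B^2(k)\le1/10$ for $2m\le k\le4m$. Also, $B^2(k)\ge b/80$ for $k\ge2m$, and $B^2(k)\ge1/180$ for $k\ge6m$.*
2. *For $f_{\rm I}$, $B^2(m)=0$.*
3. *For $f_{\rm II}$, $ck/m\le B^2(k)\le k/(10m)$ when $8\le k\le2m$. Hence $\mathrm{MSE}(k)\ge cm^{-1/2}$ for all $k\le2m$.*
4. *For $f_{\rm III}$, $\mathrm{MSE}(k)\ge1/160$ for all $k\le2m$.*
5. *On either design, for any stopping rule, $\mathbb P(\widehat k\ge2m)$ is the same under the two functions.*

*Proof.* (1) The two points of a pair have the same value, and the function is constant on each wing. So $B^2(2)=0$.

The remaining computations are the same for all three functions, up to exchanging left and right, and we write them for $f_{\rm I}$. Let $2m\le k\le6m$ and $t=2m/k$. On $L_\pm$, the neighborhood average is $t\sqrt b\pm(1-t)$. The cores that carry the signal contain one tenth of the points. Therefore
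$$B^2(k)\ge\tfrac1{10}\big[(\tfrac12-t)^2+b(1-t)^2\big]\ge b/80.$$
The first inequality is an equality for $k\le4m$, because all other points are then unbiased. This gives the value at $4m$ and the upper bound.

For $6m\le k\le10m$, the neighborhood average on $H_+$ is at most $5/6$. These points form one fifth of the design, so $B^2(k)\ge1/180\geq b/80$. For $k\ge10m$, the average is constant on each block by (P), and the wings give $B^2(k)\ge2/5$.

(2) Each half of a split core has $m$ points with the same value.

(3) For $k\le2m$, only core points can be biased, and their neighborhoods are intervals of the core. At most $2k$ points per block are biased, each by at most $1$. This gives the upper bound.

For the lower bound, take the $i$-th point of $L_+$ counted from $0$, with $i\le k/4$. Suppose that it has $a$ neighbors on its left and $a'$ on its right, so that $a+a'+1=k$. If its neighborhood reaches the left end of the core, it contains $m\ge k/2$ points of $L_-$. Otherwise, compare the first omitted point on the left with the last included point on the right. In units of $1/(5m)$,
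$$(a'-1)/2-0.1\le(a+2)/2+0.1.$$
Hence $a'\le a+3$ and $a\ge k/2-2$. The neighborhood then contains $a-(i-1)\ge k/4-1\ge k/8$ points of $L_-$.

The values on $L_+$ and $L_-$ differ by $1$. So at least $\lfloor k/4\rfloor\ge k/8$ points per block of type II are biased by at least $1/8$, and $B^2(k)\ge ck/m$. Adding $1/k$ gives the bound on the risk. For $k<8$ the variance alone suffices.

(4) For $4\le k\le2m$, any $k$ consecutive terms of $++--\cdots$ include at least $k/4$ of each sign. Every point of a type III core is then biased by at least $1/4$, so $B^2(k)\ge1/160$. For $k\le3$, use the variance.

(5) The map $\pi$ exchanges the blocks at $\pm10^j$ and reverses their order. It preserves the entire ranking of each wing point. For a core point, it preserves the partner, the set of the first $2m$ neighbors, and the ranking after place $2m$. So its permutation matrix $\Pi$ commutes with $A_k$ for $k\in\{1,2\}\cup\{2m,\dots,n\}$.

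If $Y$ is generated by $f_{\rm I}$, then $\Pi Y$ has the law generated by the other function. For $i,j$ in the above set, $\langle A_i\Pi Y,A_j\Pi Y\rangle_n=\langle A_iY,A_jY\rangle_n$. The event $\{\widehat k\ge2m\}$ depends on $Y$ only through these inner products. ∎

## C Proofs of Theorem 1 and Proposition 1

### C.1 Realizing a prescribed bias

Put
$$\ell=\lceil10\sqrt K\rceil,\qquad\lambda=16/\ell^3,\qquad\lambda'=\lambda(1-1/n),$$
$$g(k)=k^2(k^2-1)/6,\qquad T(k)=\min\{\lambda g(k),\ k+\lambda'k^2\}.$$
For $k\ge2$ we have $g(k)\ge k^4/8$. For $k\ge\ell$, the quantity $\lambda k^4/16$ is at least $k$ and at least $\lambda k^2$, so $T(k)=k+\lambda'k^2$. We shall construct an example with
$$k^2B^2(k)=T(k),\qquad1\le k\le K.\tag{5}$$

For $1\le a<s\le K$, take a block with a split core, $|L_+|=a$, $|L_-|=s-a$ and $|H_\pm|=K$. Give it the values $\pm v$ on $L_\pm\cup H_\pm$. For $k\le K$, it contributes $4v^2G_{a,s}(k)$ to $nk^2B^2(k)$, where
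$$G_{a,s}(k)=a(u-a)_+^2+(s-a)(u-s+a)_+^2,\qquad u=\min(k,s).$$
Summing over the position of the split gives
$$\sum_{a=1}^{s-1}G_{a,s}(k)=2\sum_{a=1}^ua(u-a)^2=g(\min(k,s)).\tag{6}$$

Since $k^2=(1+\sqrt{1+24g(k)})/2$, both $k^2$ and $k$ are concave increasing functions of $g(k)$. Hence so is $T(k)$, and $T(1)=g(1)=0$. The slopes
$$\Omega_k=\frac{T(k+1)-T(k)}{g(k+1)-g(k)},\qquad1\le k<K,$$
are therefore positive and nonincreasing, with $\Omega_k\le T(k+1)/g(k+1)$. Set $\Omega_K=0$ and $\omega_s=\Omega_{s-1}-\Omega_s\ge0$. Comparing increments in $k$ and using (6),
$$T(k)=\sum_{s=2}^K\sum_{a=1}^{s-1}\omega_sG_{a,s}(k),\qquad k\le K.$$
The total weight in this representation is
$$W=\sum_{k<K}\Omega_k\le\sum_{k=2}^K\frac{T(k)}{g(k)}\le\lambda\ell+8\sum_{k>\ell}(k^{-3}+\lambda k^{-2})\le\frac{28}{\ell^2}\le\frac1{3K}.$$

The vector $(T(k)/W)_{k=2}^K$ lies in the convex hull of the vectors $G_{a,s}$ in $\mathbb R^{K-1}$. By Carathéodory's theorem, $T=\sum_pw_pG_p$ for at most $K$ pairs $p=(a,s)$, with $w_p>0$ and $\sum_pw_p=W$. We place three kinds of sets.

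- For each $p$, take $N_p=\lceil nw_p/4\rceil$ blocks as above, with $v^2=nw_p/(4N_p)\le1$. Together they contribute $nT(k)$. They contain at most $3K(nW/4+K)\le n/2$ points.
- Take $\lceil n/(6K)\rceil$ *walls*, which are blocks with empty core, $|H_\pm|=K$ and values $\pm1$. They contain between $n/3$ and $n/3+2K$ points.
- Put the remaining points, at least $2K$ of them, in one set without ties on which $f^*=0$.

The last two kinds are unbiased for $k\le K$. So (5) holds, and in particular $2B^2(2)=\lambda\le K^{-3/2}$.

### C.2 The trade-off index

By (5), $B^2(k)\le1/k+\lambda'<V(k)+2B^2(2)$ for $k\le K$.

Let $k=K+j$ with $1\le j\le K$. In blocks of the first kind, neighborhoods stay inside the block, and the number of neighbors of the opposite sign is nondecreasing in $k$. These blocks thus contribute at least $nT(K)$ to $nk^2B^2(k)$. Each wall point contributes $4j^2$. Hence
$$k^2B^2(k)-k-\lambda k^2\ge\tfrac43j^2-j-\lambda(2Kj+j^2+K^2/n)\ge j(\tfrac13-4\lambda K)>0.$$
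For $k\ge2K$, the walls give $B^2(k)\ge1/3$ by (P).

It follows that $k^*=K+1$. The entries of $A_{K+1}F^*-A_KF^*$ are at most $2/K$ in absolute value, so $B(k^*)\le\sqrt{1/K+\lambda}+2/K$. This gives $\mathrm{MSE}(k^*)\le3/K$ for large $K$.

### C.3 The selected index

For $k\ge\ell$, put $D_k=B^2(k)-1/k-\lambda'$. We have shown that $D_k\ge0$. Also, $\lambda\le1/k$ for $k\le2K$ and $\lambda\le D_k$ for $k>2K$. Therefore $\mathrm{MSE}(k)\le3/k+2D_k$.

Let $t=K^{-1/12}n^{-1/2}$. By (2) and Markov's inequality,
$$\mathbb P(\exists k\ge\ell:\ D_k+Z_k<-t)\le\sum_{k=\ell}^n\frac{C(k^{-3}+D_k^3)}{n^3(t+D_k)^6}\le\frac C{\ell^2n^3t^6}+\frac C{n^2t^3}\le\frac C{\sqrt K}.$$

Put $U=2R_2-\|\varepsilon\|_n^2-\lambda$. Then
$$R_k-2R_2=D_k+Z_k-\lambda/n-U.$$
The variable $\sqrt n\,U$ equals $\varepsilon^\top Q\varepsilon/\sqrt n$ plus a centered linear term of variance at most $C\lambda$, where
$$Q=2(I_n-A_2)^\top(I_n-A_2)-I_n.$$
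This matrix has trace zero and $\|Q\|_2\le12$. In each row, the entry at the nearest other point is at most $-1/2$, so $\|Q\|_F^2\ge n/4$.

Diagonalize $Q$ and apply the Berry–Esseen theorem. The law of $\varepsilon^\top Q\varepsilon/\sqrt n$ is within $C\|Q\|_2/\|Q\|_F\le Cn^{-1/2}$, in Kolmogorov distance, of a centered normal law with variance at least $1/2$. Hence $\mathbb P(U<-2t)\to1/2$ as $K\to\infty$, uniformly in $n\ge12K^2$.

Since $\lambda/n\le t$, with probability at least $1/2-o(1)$ every $k\ge\ell$ is rejected, and so $k^\tau\le10\sqrt K$. By (3), $\mathcal L(k^\tau)\ge1/k^\tau-\Delta$. By (2), $\mathbb P(\Delta>1/(20\sqrt K))\le C\sqrt{K/n}=o(1)$. This proves Theorem 1. ∎

### C.4 Proof of Proposition 1

Let $h=B^2(2)+\Delta$ and $k=k^\psi$. By (3), $|2R_2-1|\le3h$. Since $k$ is accepted, (3) also gives $\mathrm{MSE}(k)\le C(1/k+h)$.

If $k+1\ge k^*$, then $1/k\le2V(k^*)$. Otherwise, $j=k+1$ is rejected and $B^2(j)<1/j+2B^2(2)$. Then
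$$(1-3h)(1+1/j)<R_j\le1+\frac1{4j}+3h,$$
so $1/k\le Ch$. Now apply (2) and (4). ∎

## D Proof of Theorem 2

Let $K$ minimize $\mathrm{MSE}$, so that $B^2(K)\le\rho$ and $1/K\le\rho\le1$. Put $h=\rho+\Delta$ and $\gamma=1/\sqrt2$. We prove that almost surely
$$\mathrm{MSE}(k^\tau)\le C(\sqrt\rho+\Delta),\qquad\mathrm{MSE}(k^{\mathrm g})\le Ch^\alpha,\qquad\mathrm{MSE}(k^{\mathrm r})\le Ch^\gamma.\tag{7}$$
The theorem then follows from (2), (4), Jensen's inequality and $\rho\ge1/n$.

Since $\mathrm{MSE}\le1+4\mathcal M^2$, we may assume that $h$ is below a small constant. Lemma 3 gives
$$B^2(k)\le C(\rho+k/K)\le C\rho k.\tag{8}$$
By (3), it follows that $|2R_2-1|\le Ch\le1/2$ and
$$|R_k-2R_2-B^2(k)+1/k|\le\tfrac14B^2(k)+Ch.\tag{9}$$
Consequently, for all $k$,
$$\frac{R_k}{2R_2}-1\le3B^2(k)+Ch,\qquad\mathrm{MSE}(k)\le3e_k+Ch.\tag{10}$$

**The MDP.** Let $k=k^\tau$, so that $e_k=1/k$. If $k=n$, then $1/k\le\rho$. Otherwise $j=k+1$ is rejected, and (8) and (9) give $1/j\le C(\rho j+\Delta)$. Hence $1/j\le C(\sqrt\rho+\Delta)$. The first bound in (7) follows from (10).

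**The rule $k^{\mathrm g}$.** Let $k=k^{\mathrm g}$, so that $e_k\le2k^{-\alpha}$. By (10), it suffices to show that $1/k\le Ch$. This is clear if $k\ge K$.

Otherwise, both $K$ and $j=k+1$ are rejected. By (8) and (10),
$$K^{-\alpha}\le Ch,\qquad j^{-\alpha}\le C(h+j/K).$$
If $j/K\le h$, then $1/j\le j^{-\alpha}\le Ch$. If not, then $j^{-(1+\alpha)}\le C/K\le Ch^{1/\alpha}$. Since $1/\alpha=1+\alpha$, this again gives $1/j\le Ch$.

**The rule $k^{\mathrm r}$.** Let $k=k^{\mathrm r}$ and $\mu=\mu_k$. If $K\ge k$, then $\mu\le e_K\le Ch$ by (10). If $K<k$, then $1/k\le\rho$. In either case,
$$\min(\mu,1/k)\le Ch.\tag{11}$$

Suppose first that $e_k=\mu\le k^{-\gamma}$. Then $e_k\le\min(\mu,1/k)^\gamma$, and (10) and (11) give the claim.

Otherwise, $\mu\le k^{-1/\gamma}$ and $e_k>\mu$. Thus $\mu=\mu_{k+1}=\mu_j=e_j$ for some $j>k$. The rule stopped neither at $j$ nor at $k+1$, so
$$\mu>j^{-\gamma},\qquad\mu>(k+1)^{-1/\gamma}.$$
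It follows that $1/k\le2\mu^\gamma$ and $k/j\le\mu^{1/\gamma-\gamma}=\mu^\gamma$, where we used $2\gamma^2=1$. Also $\mu\le1/k$, so $\mu\le Ch$ by (11), and $B^2(j)\le Ch$ by (10). Lemma 3 now gives
$$\mathrm{MSE}(k)\le1/k+12B^2(j)+16\mathcal M^2k/j\le Ch^\gamma.\qquad∎$$

## E Proofs of Theorems 3 and 4

### E.1 General stopping rules

*Proof of Theorem 3(b).* Use $f_{\rm I}$ and $f_{\rm II}$ on $\mathcal D_{\rm II}(m)$, with $b=m^{-1/\sqrt2}$. By Lemma 4, $\rho_1\le1/m$ and $\rho_2\le b/40+1/(4m)\le b$.

Let $p$ be the common value of $\mathbb P(\widehat k\ge2m)$. Lemma 4 gives
$$\mathbb E_1\mathrm{MSE}(\widehat k)\ge pb/80,\qquad\mathbb E_2\mathrm{MSE}(\widehat k)\ge c(1-p)m^{-1/2}.$$
One of $p$ and $1-p$ is at least $1/2$. Since $\mathbb E\Delta\le C/m$, inequality (4) gives the stated alternative for large $m$.

If the rule has exponent $\gamma$, letting $n\to\infty$ shows that $m^{-1/\sqrt2}\le Cm^{-\gamma}$ or $m^{-1/2}\le Cm^{-\gamma/\sqrt2}$. Letting $m\to\infty$ gives $\gamma\le1/\sqrt2$. ∎

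*Proof of Theorem 4.* Repeat the argument with $f_{\rm I}$ and $f_{\rm III}$ on $\mathcal D_{\rm III}(m)$, embedded in $\mathbb R^d$. By Lemma 4, the second lower bound becomes $(1-p)/160$. This gives the alternative.

To rule out a bound $\phi(\rho)+r_n$, first choose $b$ with $\phi(b)<c$. Then choose $m$ large, with $\phi(1/m)<cb$, and let $n\to\infty$.

For the last assertion, use $f_{\rm III}$ with $b=A/m$, where $A$ is a large constant. Then $\rho\le C/m$. For all $k\ge2m$, (3) and Lemma 4 give
$$R_k-2R_2\ge\frac{3A}{320m}-\frac1{2m}-3\Delta.$$
By (2) and $n\ge m^2$, the right side is positive with probability at least $1/2$. On that event, $k^\tau<2m$ and $\mathrm{MSE}(k^\tau)\ge1/160$. Apply (4). ∎

### E.2 Threshold rules

*Proof of Theorem 3(a).* Suppose that a threshold rule has exponent $\gamma$. Take $\mathcal M=1$. Since $\rho\le1$, we may assume that $\gamma\le1$. In this proof, constants may depend on the rule but not on the large integer $J$.

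**Step 1: one design for all scales.** For $m=2,4,\dots,2^J$, take a copy of $\mathcal D_{\rm II}(m)$ with $n/J$ points. Rescale the copies into $[-2,2]$ and place them. We use functions supported on a single copy.

For $k\le n/J$, the squared bias of such a function is that of Lemma 4 divided by $J$. For larger $k$, it is at least $2/(5J)$ by (P). So all the bounds on $B^2$ in Lemma 4 hold after division by $J$.

Fix a multiple $n$ of $20J2^J$ so large that $r_n+\mathbb E\Delta\le2^{-J}/16$ for every regression function. This fixes the design, and hence $\psi$. The event $\mathcal E=\{\Delta\le2^{-J}/8\}$ has probability at least $1/2$. By (4) and Definition 1,
$$\text{if }\ \mathrm{MSE}(k^\psi)\ge u\text{ on }\mathcal E\ \text{ and }\ \rho_0\ge\max(\rho,2^{-J}),\ \text{ then }\ u\le C\rho_0^\gamma.\tag{12}$$

Put $\theta(k)=\psi(k)_++1/k$. All our functions have $B^2(2)=0$, so $|2R_2-1|\le2\Delta$. On $\mathcal E$, for $k\le2^J$, we have $\Delta(3+2\psi(k)_+)\le\frac38\theta(k)$. For these $k$, (3) then shows that on $\mathcal E$:

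- $k$ is accepted if $\psi(k)>0$ and $B^2(k)\le\theta(k)/10$;
- $k$ is rejected if $B^2(k)\ge2\theta(k)$.

**Step 2: the threshold cannot be high.** We claim that
$$\min(\theta(k),1)\le CJk^{-\gamma},\qquad4\le k\le2^J.\tag{13}$$
This is clear if $\psi(k)\le0$. Otherwise, let $m$ be the power of two with $2m\le k<4m$. On that copy, use $vf_{\rm I}$ with $b=1/4$ and $v^2=\min(\theta(k),1)$.

Then $B^2(k)\le\theta(k)/10$, so on $\mathcal E$ we have $k^\psi\ge k$ and $\mathrm{MSE}(k^\psi)\ge v^2/(320J)$. On the other hand, $\rho\le1/m\le4/k$. Now (12) gives (13).

**Step 3: the threshold cannot decrease fast.** Fix $\epsilon>0$, and let $J$ be large depending on $\epsilon$. We claim that if $k\ge2^{\epsilon J}$ and $12k^2\le2^J$, then there is $k'$ with
$$k/\theta(k)\le k'\le12k^2,\qquad\theta(k)\le CJ\,\theta(k')^\gamma.\tag{14}$$

By (13), $\theta\le1/(640J)$ on $[k,2^J]$. Let $m$ be the power of two in $[k/\theta(k),2k/\theta(k))$, so that $k\le m\le2k^2$. Let $k'$ maximize $\theta$ on $[2m,6m]$. On the copy of scale $m$, use $f_{\rm II}$ with $b=160J\theta(k')\le1/4$. Then
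$$\rho\le\mathrm{MSE}(4m)=4\theta(k')+\frac1{4m}\le5\theta(k').$$

On $\mathcal E$, every $j\in[2m,6m]$ is rejected, because $B^2(j)\ge b/(80J)\ge2\theta(j)$. Three cases remain.

- If $k^\psi>6m$, then $\mathrm{MSE}(k^\psi)\ge1/(180J)$.
- If $k^\psi<2m$ and $\psi(k)>0$, then $k$ is accepted, because $B^2(k)\le k/(10m)\le\theta(k)/10$. So $k^\psi\ge k$ and $\mathrm{MSE}(k^\psi)\ge ck/(mJ)$.
- If $k^\psi<2m$ and $\psi(k)\le0$, then $\theta(k)=1/k$ and $\mathrm{MSE}(k^\psi)\ge cm^{-1/2}/J\ge c/(kJ)$.

In each case, $\mathrm{MSE}(k^\psi)\ge c\theta(k)/J$. Applying (12) with $\rho_0=5\theta(k')$ proves (14).

**Step 4: iteration.** Fix an integer $N$. Put $\epsilon=2^{-N-1}$ and $k_0=\lceil2^{\epsilon J}\rceil$, and apply (14) successively to obtain $k_0\le k_1\le\dots\le k_N$. This is possible for large $J$, because $12k_{i+1}\le(12k_i)^2$ and $(12k_0)^{2^N}\le2^J$. By (13) and (14),
$$k_{i+1}\ge\frac{k_i^{1+\gamma}}{CJ},\qquad\theta(k_{i+1})\ge\Big(\frac{\theta(k_i)}{CJ}\Big)^{1/\gamma},\qquad\theta(k_0)\ge\frac1{k_0}.$$
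Let $J\to\infty$ with $N$ fixed, so that $CJ=k_0^{o(1)}$. Together with (13), these recursions give
$$k_0^{-\gamma^{-N}-o(1)}\le\theta(k_N)\le CJk_N^{-\gamma}\le k_0^{-\gamma(1+\gamma)^N+o(1)}.$$
Therefore $(\gamma(1+\gamma))^N\le1/\gamma$ for every $N$. This forces $\gamma(1+\gamma)\le1$, that is, $\gamma\le(\sqrt5-1)/2$. ∎
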